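# Learning Multi-Facility Generalized Median Rules at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golowich, Narasimhan and Parkes [2018] show that generalized median rules for $n$ agents and $K$ facilities are PAC learnable over product distributions from $\tilde O(n^2(K^2+n^2)/\epsilon^2)$ samples. Later results on product distributions reduce the dependence on $n$, but leave it at least linear. We show that $O(\epsilon^{-2}\log(2/\delta))$ samples suffice for all $n$ and $K$. More precisely, $m$ samples give expected excess social cost $O(1/\sqrt{n+m})$. We prove a matching lower bound for every fixed $K\ge2$ and all $n\ge64K$. The learned mechanism is deterministic and exactly strategy-proof.

## 1 Introduction

A planner who places public facilities must often elicit preferences without using payments. For one facility on a line, the generalized median rules describe how to do this in a strategy-proof way [Moulin, 1980; Border and Jordan, 1983]. For three or more facilities, no deterministic, anonymous, strategy-proof mechanism has a bounded worst-case approximation ratio [Fotakis and Tzamos, 2014].

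Golowich et al. [2018] therefore proposed minimizing expected social cost, using sampled preference profiles. They studied the class $\mathcal M_{GM}$ of mechanisms that run one generalized median rule per facility. This class has $K2^n$ parameters, yet they proved that polynomially many samples suffice when agents are independent.

Their proof estimates the cost of every rule in the class. We instead optimize one rule on the data, allow it to overfit, and then repair it by restricting each agent's report to an interval. We obtain the following results:

- The class $\mathcal M_{GM}$ is PAC learnable over product distributions with $O(\epsilon^{-2}\log(2/\delta))$ samples, with an absolute constant (Sections 3 and 4). The agents may have different, arbitrary distributions.
- For fixed $K\ge2$ and $n\ge64K$, the minimax excess cost with $m\ge1$ samples is $\Theta(1/\sqrt{n+m})$ (Section 5). For a small constant $\delta$, the sample complexity is thus $\Theta(1/\epsilon^2)$ until $n$ reaches order $1/\epsilon^2$, and is at most one once $n$ is a constant factor larger.

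Like the theorem of Golowich et al., these results concern samples and not running time.

### 1.1 Related Work

Golowich et al. use the uniform convergence framework of Cai and Daskalakis [2017]. We know of no later bound specific to $\mathcal M_{GM}$, but there are stronger general tools. Guo et al. [2021] show that $O(nk\epsilon^{-2}\log(1/\delta))$ samples suffice for any bounded objective when each marginal has $k$ support points. After rounding the peaks, this gives $O(n\epsilon^{-3}\log(1/\delta))$ for our problem. Holzman et al. [2026] give the bound $O(n^2(d+\log(1/\delta))/\epsilon^2)$ for events of VC dimension $d$ on axis-parallel lines. Our bound improves on both by a factor of at least $n$.

Auricchio and Zhang [2024] relate facility location to Wasserstein distance, and show that suitable percentile rules are asymptotically optimal for i.i.d. agents. Our argument for large $n$ uses this connection and a standard estimate [Bobkov and Ledoux, 2019]. The main work is in the case $m\gg n$.

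We borrow several other ideas. The learner starts from the product empirical minimizer studied by Guo et al., and ends with a Gibbs posterior, analyzed as in Catoni [2007]. Transforming reports to follow a target distribution is a technique from mechanism design with money [Hartline et al., 2011; Brustle et al., 2020]. Here the transformation must keep the mechanism inside $\mathcal M_{GM}$.

## 2 Preliminaries

Agent $i\in[n]$ has a peak $x_i\in[0,1]$, and her cost is her distance to the nearest facility. For an outcome $y\in[0,1]^K$, write

$$d_y(z)=\min_k|z-y_k|,\qquad c(y,x)=\frac1n\sum_i d_y(x_i),\qquad c^*(x)=\min_y c(y,x).$$

Let $\sigma_y(t)\in\{-1,1\}$ be the right derivative of $d_y$. The expected social cost of a mechanism $f$ is $g(f;\mathcal D)=\mathbb E_{x\sim\mathcal D}\,c(f(x),x)$. Throughout, $\mathcal D=\prod_i\mathcal D_i$, and a sample is one profile drawn from $\mathcal D$.

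The distribution and quantile functions of $\mathcal D_i$ are $F_i$ and $F_i^{-1}$, and likewise with hats and tildes. We write $\rho(\psi)$ for $\int\psi\,d\rho$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

The Wasserstein distance

$$W(P,Q)=\int_0^1|F_P-F_Q|=\int_0^1|F_P^{-1}-F_Q^{-1}|$$

bounds $|P(\psi)-Q(\psi)|$ for 1-Lipschitz $\psi$. The squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is subadditive over products, and $H$ bounds total variation distance. We write $h(p,q)$ for $H$ between Bernoulli distributions.

Let $\mu_x$ be the uniform distribution on $x_1,\dots,x_n$, let $\bar{\mathcal D}=\frac1n\sum_i\mathcal D_i$, and let $\Phi(y)=\bar{\mathcal D}(d_y)$ be the cost of the constant rule $y$. Then

$$|c(y,x)-\Phi(y)|\le W(\mu_x,\bar{\mathcal D}),\qquad \mathbb E\,W(\mu_x,\bar{\mathcal D})\le\frac1{2\sqrt n}.\tag{1}$$

The second inequality holds because $\mu_x([0,t])$ has mean $\bar{\mathcal D}([0,t])$ and variance at most $1/(4n)$.

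## 3 Optimal Learnability of Generalized Median Rules

**Definition 1** (Generalized median rules). *The class $\mathcal M_{GM}$ consists of the mechanisms $f=(f_1,\dots,f_K)$ with*

$$f_k(x)=\min_{S\subseteq[n]}\max\big(\{a^k_S\}\cup\{x_i:i\in S\}\big),\qquad a_S^k\in[0,1].$$

*The excess cost of $f$ is $g(f;\mathcal D)-\mathrm{OPT}$, where $\mathrm{OPT}=\inf_{f'\in\mathcal M_{GM}}g(f';\mathcal D)$. A PAC learner returns a rule in $\mathcal M_{GM}$ with excess cost at most $\epsilon$, with probability at least $1-\delta$.*

These rules are strategy-proof [Golowich et al., 2018]. Requiring unanimity would change nothing below: projecting each facility onto $[\min_i x_i,\max_i x_i]$ gives a unanimous rule in the class and raises no agent's cost.

**Theorem 1.** *There are an absolute constant $C$ and a learner that, for all $n,K,m\ge1$ and every product distribution, uses $m$ samples and returns $f\in\mathcal M_{GM}$ with*

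$$\mathbb E\,g(f;\mathcal D)\le \mathrm{OPT}+\frac{C}{\sqrt{n+m}}.$$

*Moreover, $\mathcal M_{GM}$ is PAC learnable over product distributions with $O(\epsilon^{-2}\log(2/\delta))$ samples. One sample suffices if $n\ge C\epsilon^{-2}\log(2/\delta)$.*

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $K\ge2$ and $n\ge64K$. For every possibly randomized learner that uses $m$ samples and returns a rule in $\mathcal M_{GM}$, there is a product distribution on which its excess cost is at least $c_1/(K^2\sqrt{n+m})$ with probability at least $1/1600$.*

Theorem 1 rests on the next statement, proved in Section 4.

**Proposition 3.** *There is an absolute constant $C_0\ge16$ such that, if $m\ge C_0n$, then $2m$ samples suffice for expected excess cost $O(1/\sqrt m)$.*

*Proof of Theorem 1.* Given one profile $x$, return a constant rule $y$ that minimizes $c(y,x)$. By (1), $\Phi(y)\le c^*(x)+W(\mu_x,\bar{\mathcal D})$. Hence

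$$\mathbb E c^*\le\mathrm{OPT}\le\mathbb E\,\Phi(y)\le \mathbb Ec^*+\frac1{2\sqrt n}.\tag{2}$$

This gives the expectation bound when $\lfloor m/2\rfloor<C_0n$, and Proposition 3 gives it otherwise. Changing one peak changes $c^*(x)+W(\mu_x,\bar{\mathcal D})$ by at most $2/n$, so McDiarmid's inequality gives the one-sample claim.

For the PAC bound, run the learner $\lceil\log_2(2/\delta)\rceil$ times on separate samples, each time with expected excess cost at most $\epsilon/4$. By Markov's inequality, some run has excess cost at most $\epsilon/2$, except with probability $\delta/2$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2/\delta))$ further samples estimate the costs of all runs within $\epsilon/4$, except with probability $\delta/2$. Return the rule with the lowest estimate. □

We will need some structural facts. Let $L_t(x)=\{i:x_i\le t\}$. A *clip* $[a,b]\subseteq[0,1]$ is the map $z\mapsto\operatorname{med}(a,z,b)$, and a *reset* is a clip $[a,a]$. A tuple $T$ of $n$ clips acts on profiles coordinatewise.

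**Lemma 4.** *Let $f\in\mathcal M_{GM}$.*

*(a) The indicator $\mathbf 1[f_k(x)\le t]$ is a nondecreasing function of the set $L_t(x)$.*

*(b) Each $f_k$ is nondecreasing and 1-Lipschitz in the supremum norm, both in $x$ and in its parameters.*

*(c) $f\circ T\in\mathcal M_{GM}$ for every tuple $T$ of clips.*

*(d) Increasing a peak without changing $L_t(x)$ does not decrease $\sigma_{f(x)}(t)$.*

*(e) $\int_0^1|\sigma_{f(x)}-\sigma_{f(x')}|\le4\|x-x'\|_1$.*

*Proof.* Parts (a) and (b) follow from the definition. By distributivity, every expression built from peaks and constants using min and max has the form in Definition 1, with $a^k_S=1$ for unused sets. This gives (c).

For (d), let $y^-\le t<y^+$ be the nearest facilities on the two sides of $t$, taken to be $\mp\infty$ if absent. Then $\sigma_y(t)=1$ exactly when $y^-+y^+>2t$. By (a) and (b), no facility crosses $t$ and none moves left.

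For (e), it suffices to move one peak from $a$ to $b>a$. By (a), a facility that moves starts and ends in $[a,b]$. So $\sigma$ changes only on $[a,b]$ and between the old and new midpoints of the two adjacent gaps between facilities. Each midpoint moves by at most $(b-a)/2$, so the affected set has length at most $2(b-a)$. □

## 4 Random Clips for Generalized Median Rules

We now prove Proposition 3. Set

$$\theta=\sqrt{n/m}\le\tfrac14,\qquad G=\lceil\sqrt m\rceil,\qquad \Gamma=\{0,1/G,\dots,1\}.$$

By Lemma 4(b), rounding peaks to $\Gamma$ changes the cost of every rule by $O(1/\sqrt m)$. We therefore assume that $\mathcal D$ is supported on $\Gamma^n$.

### The Learner

For $v\in[0,1]$, define

$$w(v)=\Big(1-\frac{\theta}{\sqrt{\min(v,1/4)}}\Big)_+,\qquad \gamma(v)=v(1-w(v)),$$

with $w(0)=0$. Thus $\gamma(v)$ equals $v$, $\theta\sqrt v$ and $2\theta v$ on $[0,\theta^2]$, $[\theta^2,1/4]$ and $[1/4,1]$, respectively. For $v'\le v$ and $v>0$,

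$$\begin{gathered}0\le w(v)-w(v')\le\frac{v-v'}v,\qquad \gamma(v)-\gamma(v')\ge\theta(v-v'),\\ \gamma(v)-\gamma(v')\ge\frac{\theta(v-v')}{2\sqrt v}\quad\text{if }v\ge\theta^2.\end{gathered}\tag{3}$$

The bounds on $\gamma$ follow from its slopes. For $v'>0$, the upper bound on $w$ follows from $w(v)-w(v')\le\gamma(v')(1/v'-1/v)$.

Define a random clip $T^\circ$ as follows. It is $[a,1-a]$ with density $w'(a)$ on $(0,1/4)$. It is the reset to $z$ with density $\kappa(z)=\gamma'(\min(z,1-z))$ on $(0,1)$. These two parts have masses $1-2\theta$ and $2\theta$.

Let $V$ be an independent uniform variable on $[0,1]$, and put $V'=T^\circ V$. For $v\le1/2$ we have $\Pr(V'\le v)=w(v)v+\gamma(v)=v$. By symmetry, $V'$ is uniform.

The learner has three steps.

1. From the first $m$ samples, form the empirical marginals $\hat{\mathcal D}_i$ and their product $\hat{\mathcal D}$. Let $\hat f$ minimize $g(\cdot\,;\hat{\mathcal D})$ among rules with parameters in $\Gamma$.
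2. Let $\pi_i$ be the law of the clip obtained by applying $\hat F_i^{-1}$ to the endpoints of $T^\circ$. Put $\pi=\prod_i\pi_i$.
3. Using the other samples $x^{(1)},\dots,x^{(m)}$, draw $T$ from
$$\hat\rho(T)\propto\pi(T)\exp\Big(-\theta\sum_{l=1}^m c\big(\hat f(Tx^{(l)}),x^{(l)}\big)\Big),$$
and return $\hat f\circ T$.

The empirical marginals are independent and unbiased, so $\mathbb E\,g(f;\hat{\mathcal D})=g(f;\mathcal D)$ for each fixed $f$. Rounding parameters with Lemma 4(b) gives

$$\mathbb E\,g(\hat f;\hat{\mathcal D})\le\mathrm{OPT}+1/G.\tag{4}$$

We will exhibit a distribution $\rho$ of clips, close to $\pi$, under which true reports look almost like draws from $\hat{\mathcal D}$. The learner does not know $\rho$, but Step 3 competes with it.

### Simulating the Empirical Distribution

For the analysis, generate the first $m$ samples of agent $i$ by applying $F_i^{-1}$ to independent uniform variables. We call these variables her *seeds*.

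**Lemma 5.** *For each $i$ there is a distribution $\rho_i$ on clips with endpoints in $\Gamma$, determined by $\mathcal D_i$ and her seeds, with the following properties. Let $\tilde{\mathcal D}_i$ be the law of $Tz$ for independent $T\sim\rho_i$ and $z\sim\mathcal D_i$. Then:*

*(a) $\mathbb E\,h^2(\tilde F_i(t),\hat F_i(t))\lesssim1/(nm)$ for every $t$.*

*(b) $\mathbb E\,\mathrm{KL}(\rho_i\|\pi_i)\lesssim1/\sqrt n$.*

*(c) $\mathbb E\sup_\psi[\rho_i(\psi)-\pi_i(\psi)]\lesssim1/\sqrt m$, where $\psi$ ranges over $[0,1]$-valued functions of clips for which $z\mapsto\psi([z,z])$ is 1-Lipschitz.*

*Proof.* We drop the index $i$. Let $\hat U$ be the empirical distribution function of the seeds. If $\hat U(1/2)\notin[1/4,3/4]$, take $\rho=\pi$. This event has probability at most $2e^{-m/8}\lesssim1/(nm)$, so it is negligible in all three claims. Outside it, we construct $\rho$ by changing the reset probabilities of $\pi$.

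*Construction.* List $0$, $1/2$ and the values of $F$ between them as $0=u_0<\dots<u_J=1/2$. Then $J\le G+1$, and $F^{-1}$ has a constant value $z_j$ on $(u_{j-1},u_j]$. Put

$$\hat u_j=\hat U(u_j),\qquad \beta_j=\hat u_j-w(\hat u_j)u_j,\qquad B_j=\max_{l\le j}\beta_l,\qquad\Delta_j=B_j-\beta_j.$$

Exact simulation would require cumulative reset mass $\beta_j$ up to $z_j$. Since $\beta_j$ need not be monotone, we use $B_j$.

The resets of $T^\circ$ in $(\hat u_{j-1},\hat u_j]$ give $\pi$ a mass $p_j=\gamma(\hat u_j)-\gamma(\hat u_{j-1})$ on the reset to $z_j$. Replace this mass by $b_j=B_j-B_{j-1}$. Make the mirror-image replacement for quantiles above $1/2$, and mark its quantities with primes. Call the resulting measure $\tau$.

Since $w(\hat u_J)=w(1-\hat u_J)=1-2\theta$, the total mass of $\tau$ is $M=1+\Delta_J+\Delta'_{J'}$. Set $\rho=\tau/M$. If $F(t)=u_j$, then $\hat F(t)=\hat u_j\le3/4$, and

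$$M\tilde F(t)=w(\hat u_j)u_j+B_j=\hat u_j+\Delta_j.\tag{5}$$

The mirror-image identity holds if $F(t)>1/2$.

*The error from enforcing monotonicity.* We claim that, with $0/0=0$,

$$\mathbb E\,\frac{\Delta_j^2}{\hat u_j+\Delta_j}\lesssim\frac1{nm}.\tag{6}$$

Write $u,\hat u,\Delta$ for $u_j,\hat u_j,\Delta_j$, and assume $u>0$. We always have $\Delta\le u$, and $\Delta=0$ if $\hat u\le\theta^2$. Chernoff bounds give

$$\Pr\big(\hat u>\theta^2,\ \hat u\notin[u/2,2u]\big)\le2e^{-\max(n,mu)/8}\lesssim\frac1{nmu}.$$

The ratio in (6) is at most $u$, so this event contributes $O(1/(nm))$.

It remains to treat the event that $\hat u>\theta^2$ and $u/2\le\hat u\le2u$. We may assume $2u>\theta^2$, since otherwise it is empty. For $l\le j$, put $s=u-u_l$ and $r=\hat u-\hat u_l$. Then

$$\beta_j-\beta_l=\gamma(\hat u)-\gamma(\hat u_l)+w(\hat u_l)(r-s)+\big(w(\hat u)-w(\hat u_l)\big)(\hat u-u).\tag{7}$$

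By (3),

$$\beta_l-\beta_j\le\Big[(s-r)_+-\frac{\theta r}{4\sqrt{\hat u}}\Big]+\frac r{\hat u}\Big[|\hat u-u|-\frac{\theta\sqrt{\hat u}}4\Big].$$

Let $\alpha=\theta/(4\sqrt{2u})\le1$, $r(s)=\hat U(u)-\hat U(u-s)$ and $Q=\sup_{0\le s\le u}[s-(1+\alpha)r(s)]$. Using $r\le\hat u$ and $a-b\le a^2/(4b)$, we get

$$\Delta\le Q+\frac{(\hat u-u)^2}{\theta\sqrt{\hat u}}.\tag{8}$$

The process $(s-r(s))/(1-s)$ is a martingale, and $\mathbb E e^{\lambda(s-r(s))}\le e^{\lambda^2s/(2m)}$ for $\lambda\ge0$. Since $u\le1/2$, Doob's inequality yields

$$\Pr\Big(\sup_{s\le b}(s-r(s))\ge\xi\Big)\le e^{-m\xi^2/(8b)}\qquad(0<b\le u,\ \xi>0).$$

If $Q>\xi$, then $s-r(s)>(\xi+\alpha s)/2$ for some $s$. Splitting the range of $s$ into intervals of length $\xi/\alpha$ gives

$$\Pr(Q>\xi)\le\min\Big(1,\sum_{k\ge1}e^{-km\alpha\xi/32}\Big)\le2e^{-m\alpha\xi/32}.$$

Hence $\mathbb EQ^2\lesssim(m\alpha)^{-2}\lesssim u/(nm)$. Also $\mathbb E(\hat u-u)^4\lesssim u^2/m^2$, because $mu\ge1/2$. By (8), the remaining event contributes at most a constant times

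$$\frac{\mathbb EQ^2}{u}+\frac{\mathbb E(\hat u-u)^4}{\theta^2u^2}\lesssim\frac1{nm}.$$

This proves (6). In particular, $\mathbb E\Delta_j^2\lesssim1/(nm)$ and $\mathbb E(M-1)^2\lesssim1/(nm)$.

*Part (a).* By (5) and $\hat u_j\le3/4$,

$$h^2(\tilde F(t),\hat u_j)\le17\Big(\sqrt{\tilde F(t)}-\sqrt{\hat u_j}\Big)^2\lesssim(M-1)^2+\frac{\Delta_j^2}{\hat u_j+\Delta_j}.$$

Now apply (6). The case $F(t)>1/2$ is symmetric.

*Part (b).* Let $\chi=\sum_T(\tau(T)-\pi(T))^2/\pi(T)$. By Jensen's inequality and $M\ge1$,

$$\mathrm{KL}(\rho\|\pi)\le\log\frac{\chi+2M-1}{M^2}\le\chi.$$

By Cauchy–Schwarz, $\chi$ is at most the sum of $(b_j-p_j)^2/p_j$ over both halves.

Put $r_j=\hat u_j-\hat u_{j-1}$ and $s_j=u_j-u_{j-1}$. If $r_j=0$, then $b_j=p_j=0$. Otherwise $p_j\ge\theta r_j$, and (3) and (7) give

$$\beta_j-\beta_{j-1}=p_j+\xi_j,\qquad|\xi_j|\le|r_j-s_j|+\frac{r_j}{\hat u_j}|\hat u_j-u_j|.$$

As in the queueing recursion of Lindley [1952], $b_j=(p_j+\xi_j-\Delta_{j-1})_+$. Hence $|b_j-p_j|\le|\xi_j|+\min(p_j,\Delta_{j-1})$, and

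$$\frac{(b_j-p_j)^2}{p_j}\le\frac4\theta\Big[\frac{(r_j-s_j)^2}{r_j}+\frac{(\hat u_j-u_j)^2}{\hat u_j}\Big]+2\Delta_{j-1}.$$

A binomial variable $X$ with mean $\lambda$ satisfies $\mathbb E[(X-\lambda)^2/X;\,X>0]\le4$. For $\lambda\le1$, bound this by the variance. For $\lambda>1$, use $1/X\le2/(X+1)$ and $\mathbb E\frac1{X+1}\le1/\lambda$, which gives $\mathbb E\frac{(X-\lambda)^2}{X+1}\le1+1/\lambda$.

So each of the $O(\sqrt m)$ terms has expectation $O(1/\sqrt{nm})$, proving (b).

*Part (c).* We have $\rho(\psi)\le\tau(\psi)$. The partial sums of $b_j-p_j$ are $e_j=\Delta_j+w(\hat u_j)(\hat u_j-u_j)$, so $\mathbb E|e_j|\lesssim1/\sqrt m$. Summation by parts gives, for every admissible $\psi$,

$$\sum_j(b_j-p_j)\psi([z_j,z_j])\le|e_J|+\sum_{j<J}|e_j|(z_{j+1}-z_j).$$

The $z_j$ are deterministic and increasing, so the right side has expectation $O(1/\sqrt m)$. The other half is symmetric. □

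Part (a) implies

$$\mathbb E\,W(\tilde{\mathcal D}_i,\hat{\mathcal D}_i)\lesssim1/\sqrt{nm}.\tag{9}$$

### The Cost of Imperfect Simulation

Let $\tilde{\mathcal D}=\prod_i\tilde{\mathcal D}_i$. Summing (9) over agents would bound the change in cost by $O(\sqrt{n/m})$. The next lemma removes the factor $\sqrt n$ without introducing a factor of $K$.

**Lemma 6.** *If $C_0$ is large enough, then $\mathbb E\,g(\hat f;\tilde{\mathcal D})\le\mathbb E\,g(\hat f;\hat{\mathcal D})+O(1/\sqrt m)$.*

*Proof.* Using fresh independent uniform variables $V_i$, put $\hat x_i=\hat F_i^{-1}(V_i)$ and $\tilde x_i=\tilde F_i^{-1}(V_i)$. Let $\hat y=\hat f(\hat x)$ and $\tilde y=\hat f(\tilde x)$. The pairs $(\hat x_i,\tilde x_i)$ are independent, with or without conditioning on the seeds. Unconditionally, $\hat x\sim\mathcal D$.

*Reduction to $\Phi$.* Let $\Xi=\sup_t|\mu_{\hat x}([0,t])-\bar{\mathcal D}([0,t])|$. Integration by parts and Lemma 4(e) give

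$$c(\tilde y,\tilde x)-c(\hat y,\hat x)\le\Phi(\tilde y)-\Phi(\hat y)+\Big(\frac1n+4\Xi\Big)\|\tilde x-\hat x\|_1.$$

We have $\Xi\le1/n+\Xi_{-i}$, where $\Xi_{-i}$ omits agent $i$'s centered summand. The variable $\Xi_{-i}$ is independent of $(\hat x_i,\tilde x_i)$. Symmetrization and Doob's $L^2$ inequality give $\mathbb E\,\Xi_{-i}\le4/\sqrt n$. By (9), the last term in the display therefore has expectation $O(1/\sqrt m)$. It remains to bound $X=\mathbb E[\Phi(\tilde y)-\Phi(\hat y)]$.

*Dual weights.* Say that $y$ *misses* an interval if no facility lies in it. For $y\in\Gamma^K$ and $z\in\Gamma$,

$$d_y(z)=\frac1G\sum_{r=0}^{G-1}\mathbf 1\big[y\text{ misses }[z-r/G,z+r/G]\big].$$

Thus $\Phi(y)=\sum_I\nu_I\mathbf 1[y\text{ misses }I]$ for a deterministic probability vector $\nu$ on intervals of $\Gamma$. Let $\Phi^*=\min_{y\in\Gamma^K}\Phi(y)$. Consider the covering formulation of the $K$-median problem (cf. Cornuéjols et al. [1980]):

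$$\min\sum_I\nu_Ie_I\quad\text{subject to}\quad e_I+\sum_{z\in I}v_z\ge1,\quad\sum_{z\in\Gamma}v_z\le K,\quad e,v\ge0.$$

Matrices with consecutive ones in each row are totally unimodular, and remain so after negating rows or adding unit columns [Schrijver, 1986]. So this program has an integral optimum, of value $\Phi^*$. Duality gives $\Lambda\ge0$ and $0\le\lambda_I\le\nu_I$ with

$$\sum_{I\ni z}\lambda_I\le\Lambda\quad(z\in\Gamma),\qquad\sum_I\lambda_I-K\Lambda=\Phi^*.$$

Any $j$ grid points miss intervals of total $\lambda$-weight at least $\sum_I\lambda_I-j\Lambda$. It follows that

$$\sum_{I\text{ missed by }y}(\nu_I-\lambda_I)\le\Phi(y)-\Phi^*,\qquad\sum_I\lambda_I\le\frac6K.\tag{10}$$

For the first inequality, take $j=K$. The second is trivial for $K=1$. Otherwise, take $j=\lfloor K/2\rfloor$ points such that every grid point is within $1/j$ of one of them. Since $K\Lambda\le\sum_I\lambda_I$, we get $\frac12\sum_I\lambda_I\le1/j\le3/K$.

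*Two bounds for each interval.* Write $I=(s,t]\cap\Gamma$. Let $\mathcal B_I$ be the event that $\tilde y$ misses $I$ and $\hat y$ does not.

On $\mathcal B_I$, the indicators $\mathbf 1[\hat y_k\le v]$ and $\mathbf 1[\tilde y_k\le v]$ differ for some $k$ and some $v\in\{s,t\}$. Let $\phi$ be the monotone set function from Lemma 4(a). The indicators differ by at most

$$\phi\big(L_v(\hat x)\cup L_v(\tilde x)\big)-\phi\big(L_v(\hat x)\cap L_v(\tilde x)\big).$$

Given the seeds, the union contains agents independently with probabilities $\max(\hat F_i(v),\tilde F_i(v))$. The same holds for the intersection, with the minimum. The conditional expectation of the display is thus at most $(\sum_ih^2(\hat F_i(v),\tilde F_i(v)))^{1/2}$. Lemma 5(a) gives

$$\Pr(\mathcal B_I)\lesssim K/\sqrt m.\tag{11}$$

Next, by Lemma 4(a), $\mathcal B_I$ requires an agent with $\tilde x_i\le s<\hat x_i$ or $\hat x_i\le t<\tilde x_i$. Condition on the seeds and on $L_s(\tilde x)$ and $L_t(\tilde x)$. These determine whether $\tilde y$ misses $I$. Agent $i$ meets the requirement with conditional probability

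$$Z_i=\mathbf 1[\tilde x_i\le s]\frac{(\tilde F_i(s)-\hat F_i(s))_+}{\tilde F_i(s)}+\mathbf 1[\tilde x_i>t]\frac{(\hat F_i(t)-\tilde F_i(t))_+}{1-\tilde F_i(t)}.$$

Since $(p-q)_+^2/p\le4h^2(p,q)$, we have $\mathbb EZ_i^2\lesssim1/(nm)$. Unconditionally, the $Z_i$ are independent. So $Z=\sum_iZ_i$ has mean $O(\theta)$ and variance $O(1/m)$, and

$$\Pr(\mathcal B_I)\le\mathbb E\big[Z\,\mathbf 1[\tilde y\text{ misses }I]\big]\lesssim\theta\Pr(\tilde y\text{ misses }I)+\frac1{\sqrt m}.\tag{12}$$

*Combining the bounds.* We have $X\le\sum_I\nu_I\Pr(\mathcal B_I)$. Use (11) for the weights $\lambda_I$ and (12) for the weights $\nu_I-\lambda_I$. By (10),

$$X\le\frac{C'}{\sqrt m}+C'\theta\,\mathbb E[\Phi(\tilde y)-\Phi^*],$$

where $C'$ is absolute and does not depend on $C_0$. On $\hat{\mathcal D}$, the rule $\hat f$ is no worse than any constant rule on the grid. So (1) gives $\mathbb E\,\Phi(\hat y)\le\Phi^*+1/(2\sqrt n)$. Therefore $X\le\frac{3C'}{2\sqrt m}+C'\theta X$. Choosing $C_0\ge4C'^2$ gives $X\le3C'/\sqrt m$. □

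### The Cost of Changing Reports

Lemma 6 measures distance from the clipped reports, whereas agents measure it from their true peaks. We first bound the difference for clips derived from $T^\circ$.

**Lemma 7.** *Fix the seeds. Let $(V_i,V_i')$ be independent copies of $(V,V')$, and put $x_i=\tilde F_i^{-1}(V_i)$ and $x_i'=\tilde F_i^{-1}(V'_i)$. Then*

$$\mathbb E\,c(\hat f(x'),x)\le g(\hat f;\tilde{\mathcal D})+\sqrt{5/m}.$$

*Proof.* Let $Y_p(v)=\mathbf 1[v\le p]-\Pr(V\le p\mid V'=v)$, which has integral zero. Since $x'\sim\tilde{\mathcal D}$,

$$\mathbb E\,c(\hat f(x'),x)-g(\hat f;\tilde{\mathcal D})=\int_0^1\mathbb E\Big[\sigma_{\hat f(x')}(t)\cdot\frac1n\sum_iY_{\tilde F_i(t)}(V_i')\Big]dt.\tag{13}$$

For $p\le1/2$, the definition of $T^\circ$ gives

$$Y_p(v)=\begin{cases}(1-p)\kappa(v),&v\le p,\\-p\,(\kappa(v)+w'(v)),&v>p.\end{cases}$$

Put $p'=\min(p,1/4)$. The function $Y_p$ is nonincreasing on $(0,p')$ and on $(3/4,1)$. Replace it on each of these intervals by its average there, and call the result $\bar Y_p$. We bound $\int\bar Y_p^2$ piece by piece:

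- The interval $(0,p')$ contributes at most $\gamma(p')^2/p'\le\theta^2$.
- On $(p',1/4)$ we have $|Y_p(v)|\le p\theta v^{-3/2}$, which contributes at most $\theta^2/2$.
- On $(1/4,1)$ we have $|\bar Y_p|\le2\theta$, which contributes at most $3\theta^2$.

Thus $\int\bar Y_p=0$ and $\int\bar Y_p^2\le5\theta^2$. The case $p>1/2$ follows by reflection, since $Y_p(v)=-Y_{1-p}(1-v)$.

Each averaging interval lies on one side of $p=\tilde F_i(t)$. By Lemma 4(d), $\sigma_{\hat f(x')}(t)$ is nondecreasing in $V'_i$ on that interval. A nondecreasing and a nonincreasing function have nonpositive covariance, so replacing $Y$ by $\bar Y$ does not decrease (13). By independence and $|\sigma|=1$, the result is at most $\sqrt{5\theta^2/n}=\sqrt{5/m}$. □

### Selecting the Clips

*Proof of Proposition 3.* Let $\rho=\prod_i\rho_i$. Given the seeds, define

$$\ell_i(z,z')=\mathbb E_{\tilde x_{-i}\sim\tilde{\mathcal D}_{-i}}\,d_{\hat f(z',\tilde x_{-i})}(z).$$

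This function takes values in $[0,1]$ and is 1-Lipschitz in each argument. Also,

$$\mathbb E_{T\sim\rho}\,g(\hat f\circ T;\mathcal D)=\frac1n\sum_i\mathbb E_{z\sim\mathcal D_i,\,T_i\sim\rho_i}\,\ell_i(z,T_iz).$$

Keeping $\ell_i$ fixed, we make three replacements in the $i$th term. Each costs $O(1/\sqrt m)$ in expectation over the seeds.

1. Replace $\rho_i$ by $\pi_i$, using Lemma 5(c).
2. Replace $\mathcal D_i$ by $\hat{\mathcal D}_i$. This costs at most $2W(\mathcal D_i,\hat{\mathcal D}_i)$, whose mean is at most $1/\sqrt m$. Quantile functions commute with medians, so $(z,T_iz)$ now has the law of $(\hat F_i^{-1}(V),\hat F_i^{-1}(V'))$.
3. Replace $\hat F_i^{-1}$ by $\tilde F_i^{-1}$. Since $V$ and $V'$ are uniform, this costs at most $2W(\hat{\mathcal D}_i,\tilde{\mathcal D}_i)$, which (9) bounds.

The resulting average is the left side of Lemma 7. Lemmas 6 and 7 and (4) now give

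$$\mathbb E\,\mathbb E_{T\sim\rho}\,g(\hat f\circ T;\mathcal D)\le\mathrm{OPT}+O(1/\sqrt m).\tag{14}$$

It remains to compare $\hat\rho$ with $\rho$. Fix the seeds, and consider the loss $c(\hat f(Tx),x)-c^*(x)\in[0,1]$. Let $R_T$ be its mean and $\hat R_T$ its average on the second $m$ samples. By convexity of the exponential,

$$\mathbb E\exp\big(m[(1-e^{-\theta})R_T-\theta\hat R_T]\big)\le1.$$

Recall the variational formula $\log\pi(e^\psi)=\max_{\rho'}[\rho'(\psi)-\mathrm{KL}(\rho'\|\pi)]$, in which the maximum is attained at $\rho'\propto\pi e^\psi$. Together with Jensen's inequality, it gives

$$(1-e^{-\theta})\,\mathbb E\hat\rho(R)\le\mathbb E\Big[\theta\hat\rho(\hat R)+\frac{\mathrm{KL}(\hat\rho\|\pi)}m\Big]\le\theta\rho(R)+\frac{\mathrm{KL}(\rho\|\pi)}m.$$

The second inequality uses $\hat\rho\propto\pi e^{-\theta m\hat R}$, which holds because $c^*$ does not depend on $T$.

Now average over the seeds. Lemma 5(b) gives $\mathbb E\,\mathrm{KL}(\rho\|\pi)\lesssim\sqrt n$. Using $1-e^{-\theta}\ge\theta/(1+\theta)$, $\theta m=\sqrt{nm}$ and (14), we obtain

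$$\mathbb E\hat\rho(R)\le(1+\theta)\big(\mathrm{OPT}-\mathbb Ec^*+O(1/\sqrt m)\big).$$

By (2), $\theta(\mathrm{OPT}-\mathbb Ec^*)\le1/(2\sqrt m)$. The learner's expected cost is $\mathbb E\hat\rho(R)+\mathbb Ec^*$, which is therefore at most $\mathrm{OPT}+O(1/\sqrt m)$. □

**Remark** (Deterministic learning). The random draw in Step 3 can be replaced by $m$ more samples. For the parameters of the random output rule, let

$$N_t(S)=\mathbb E_{\hat\rho}\,\#\{k:\min_{S'\subseteq S}a^k_{S'}\le t\}.$$

For $\omega\in(0,1]$, let $f^\omega$ have parameters $\min\{t:N_t(S)\ge k-1+\omega\}$. Then $f^\omega_k(x)\le t$ exactly when $N_t(L_t(x))\ge k-1+\omega$. The values of $\omega$ for which $f^\omega(x)$ misses $(s,t]$ form a circular arc of length $(1-N_t(L_t(x))+N_s(L_s(x)))_+$. By Markov's inequality, this is at most the probability that the random rule misses $(s,t]$.

Since $d_y(z)=\int_0^1\mathbf 1[y\text{ misses }(z-r,z+r]]\,dr$, some $f^\omega$ costs no more than the random rule. Moreover, $\omega\mapsto c(f^\omega(x),x)$ is a mixture of indicators of arcs. Symmetrization, Jensen's inequality and Doob's inequality then show that choosing $\omega$ by empirical cost loses $O(1/\sqrt m)$ in expectation.

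## 5 A Lower Bound for General Learners

We prove Theorem 2 by averaging over a hypercube of distributions, in the manner of Assouad's method [Tsybakov, 2009]. Heavily populated locations tie up all but one facility. The rule must decide which end of the line to serve, and the best decision depends on many small probabilities.

*Proof of Theorem 2.* Give the learner $n$ extra samples. It then suffices to prove a bound of order $1/(K^2\sqrt m)$ when $m\ge n$.

*The distributions.* Set $c_0=1/100$ and

$$N=\Big\lfloor\frac n{8K}\Big\rfloor,\quad s_0=\Big\lceil\frac{N^2}m\Big\rceil,\quad q=\frac{s_0}N,\quad p=\frac q{4N},\quad\eta=\frac{c_0q}{\sqrt{s_0m}}.$$

Then $N\ge8$, $q\le1/4$ and $\eta\le p/2$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$, and put $p_j=p+\varepsilon_j\eta\le q/(2N)$. Define

$$\zeta=\frac{N-s_0}{N+s_0}\cdot\frac{(q+p)^{s_0}(1-q-p)^{N-s_0}}{q^{s_0}(1-q)^{N-s_0}}.$$

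The second factor is at most $1$, because $q$ maximizes $u^{s_0}(1-u)^{N-s_0}$. It is at least $1-Np/(1-q)\ge11/12$. So $1/2\le\zeta\le1$.

Let $z_0=(1-\zeta)/K$ and $z_k=k/K$ for $1\le k\le K$. Call $z_1,\dots,z_{K-1}$ the *hubs*. Agents $1,\dots,N$ are *active*: agent $j$ is at $z_0$, $z_1$ or $z_K$ with probability $q$, $p_j$ or $1-q-p_j$. Another $N$ agents are always at $z_0$. The rest are fixed at hubs, with at least $8N$ at each.

Let $L$ be the set of active agents at $z_0$, and $M\supseteq L$ the set of active agents not at $z_K$. For $S\subseteq[N]$, put

$$A(S)=\zeta(N+|S|)\Pr(L=S),\qquad B(S)=(N-|S|)\Pr(M=S),$$

where the probabilities are conditional on the signs. Only $B$ depends on the signs.

*An upper bound on* OPT. Adding $j$ to $S$ multiplies $B(S)/A(S)$ by

$$\frac{1+p_j/q}{1-p_j/(1-q)}\cdot\frac{N-|S|-1}{N-|S|}\cdot\frac{N+|S|}{N+|S|+1}\le\frac{1+1/(2N)}{1-1/(2N)}\Big(1-\frac1N\Big)\le1.\tag{15}$$

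So $\mathcal U=\{S:A(S)\ge B(S)\}$ is closed under supersets. Consider the rule with $a^k_S=z_{k-1}$ if $S\cap[N]\in\mathcal U$, and $a^k_S=z_k$ otherwise. It places a facility at $z_0$ exactly when $L\in\mathcal U$, and at $z_K$ exactly when $M\notin\mathcal U$. Since $L\subseteq M$, it always covers every hub. Hence

$$nK\cdot\mathrm{OPT}\le\sum_S\min(A(S),B(S)).\tag{16}$$

*A lower bound for every rule.* Given $f\in\mathcal M_{GM}$, define

$$\alpha=\frac K\zeta\int_{z_0}^{z_1}\mathbf 1[\min_kf_k\le t]\,dt,\qquad\beta=K\int_{z_{K-1}}^{z_K}\mathbf 1[\max_kf_k>t]\,dt.$$

Both lie in $[0,1]$. By Lemma 4(a), $\alpha$ depends only on $L$ and $\beta$ only on $M$. Agents at $z_0$ pay at least $\zeta(1-\alpha)/K$, and agents at $z_K$ pay at least $(1-\beta)/K$.

If $\alpha,\beta>0$, consider the open intervals of radius $\min(\alpha,\beta)/(2K)$ around the $K-1$ hubs. They are disjoint and contain neither extreme facility, so one of them contains no facility. Therefore

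$$nK\,g(f;\mathcal D)\ge\sum_S\Big[A(S)(1-\alpha(S))+B(S)(1-\beta(S))+4N\Pr(L=M=S)\min(\alpha(S),\beta(S))\Big].$$

Since $\sum_jp_j/(1-q)\le1/2$, we have $4N\Pr(L=M=S)\ge2N\Pr(L=S)\ge A(S)$. Also $1-\alpha+\min(\alpha,\beta)\ge\beta$. With (16), this gives

$$nK\big(g(f;\mathcal D)-\mathrm{OPT}\big)\ge\sum_SX_S,\tag{17}$$

where $X_S=\tfrac12|A(S)-B(S)|+(\beta(S)-\tfrac12)(A(S)-B(S))$. Note that $0\le X_S\le|A(S)-B(S)|$.

*Sets on which the decision is close.* Let

$$\mathcal W=\Big\{S:\big||S|-s_0\big|\le\frac{c_0N}{120\sqrt m}\Big\}.$$

Fix $S\in\mathcal W$, so that $s_0/2\le|S|\le2s_0$, and suppress the argument $S$. Let $\bar B$ be the value of $B$ when every $p_j$ equals $p$. Then $B=\bar B\prod_j(1+\varepsilon_j\eta_j)$, where $\eta_j=\eta/(q+p)$ for $j\in S$ and $\eta_j=-\eta/(1-q-p)$ otherwise. Substitution shows that $v=(\sum_j\eta_j^2)^{1/2}$ satisfies

$$\frac{c_0}{2\sqrt m}\le v\le\frac{2c_0}{\sqrt m}.$$

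The choice of $\zeta$ makes $A=\bar B$ when $|S|=s_0$. Between sets of size at most $N/2$, the multiplier in (15) is at least $e^{-3/N}$. So $|\log(A/\bar B)|\le c_0/(40\sqrt m)$, and

$$|A-\bar B|\le0.1\,v\bar B.\tag{18}$$

Khintchine's inequality gives $\mathbb E|\sum_j\varepsilon_j\eta_j|\ge v/\sqrt3$. The terms of degree at least two in $\prod_j(1+\varepsilon_j\eta_j)$ have total second moment at most $e^{v^2}-1-v^2\le v^4$. Thus

$$\mathbb E|B-\bar B|\ge0.55\,v\bar B,\qquad\|A-B\|_2\le2v\bar B.\tag{19}$$

Given the data, the signs remain independent. Their posterior means $\hat\varepsilon_j$ are independent centered variables. If $P_\pm$ are the two possible laws of agent $j$'s $m$ samples, then

$$\mathbb E\hat\varepsilon_j^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le H^2(P_+,P_-)\le\frac{4m\eta^2}p=16c_0^2.$$

Since $\mathbb E[B\mid\text{data}]=\bar B\prod_j(1+\hat\varepsilon_j\eta_j)$, it follows that

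$$\mathbb E\big|\mathbb E[B\mid\text{data}]-\bar B\big|\le\bar B\sqrt{e^{16c_0^2v^2}-1}\le0.06\,v\bar B.\tag{20}$$

The learner's $\beta(S)$ depends only on the data and its own randomness. By (18)–(20),

$$\mathbb EX_S\ge\tfrac12\mathbb E|A-B|-\tfrac12\mathbb E\big|A-\mathbb E[B\mid\text{data}]\big|\ge0.1\,v\bar B.$$

*Summing over the sets.* The size $|L|$ is binomial with mean $s_0$. By Stirling's formula, it takes each integer value within $\sqrt{s_0}/2$ of $s_0$ with probability $\Omega(1/\sqrt{s_0})$. The sizes allowed in $\mathcal W$ lie in this range, and their number is $\Omega(\max(1,N/\sqrt m))=\Omega(\sqrt{s_0})$. So $\Pr(L\in\mathcal W)=\Omega(1)$, and (18) gives $\sum_{S\in\mathcal W}\bar B(S)=\Omega(N)$.

Let $X=\sum_{S\in\mathcal W}X_S$. Then $\mathbb EX=\Omega(N/\sqrt m)$, and (19) gives $\|X\|_2\le20\,\mathbb EX$. By the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $1/1600$. The same probability bound holds for some fixed choice of signs. On this event, (17) shows that the excess cost is

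$$\Omega\Big(\frac N{nK\sqrt m}\Big)=\Omega\Big(\frac1{K^2\sqrt m}\Big).\qquad\square$$

If full support is required, mix each marginal with a sufficiently small amount of the uniform distribution. This affects only the constants.

## 6 Conclusion

Over product distributions, multi-facility generalized median rules can be learned from a number of samples that does not grow with the number of agents or facilities. For each fixed $K\ge2$ and $n\ge64K$, the optimal excess cost is of order $1/\sqrt{n+m}$. It remains open how fast this rate improves as $K$ grows, what the best dependence on $\delta$ is, and whether the rate can be attained in polynomial time.
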